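# The worst-case observability time for transport equations in nearly round domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study observability from the whole boundary for $\partial_tu+H(t)\cdot\nabla u=0$, knowing only that $|H|\ge1$ and $|H'|\le1$. Every time larger than $\pi$ suffices in a domain contained in the unit ball, and no time suffices in a larger ball. For $d\ge3$ and small $\varepsilon$, we construct smooth convex domains in $\mathbb R^d$, lying between the balls of radii $1\pm\varepsilon$, whose observability time is at least $c\,\varepsilon^{2-d}$. This time is finite, and remains finite when the bound on $|H'|$ is raised by a fixed multiple of $\varepsilon$. For all convex domains between these balls with the latter property, we prove the matching upper bound $C\varepsilon^{2-d}$.

## 1 Introduction

Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be a bounded domain with smooth boundary, and let $Q=\Omega\times(0,T)$. For $H\in C^1([0,T];\mathbb R^d)$, we consider the equation

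$$Pu:=\partial_tu+H(t)\cdot\nabla u=0\quad\text{in }Q\tag{1}$$

and the observability inequality

$$\|u(\cdot,t)\|_{L^2(\Omega)}\le C\|u\|_{L^2(\partial\Omega\times(0,T))},\qquad 0\le t\le T,\tag{2}$$

for its solutions $u\in H^1(Q)$.

Cannarsa, Floridia and Yamamoto [2] proved (2) when $H$ does not vanish and stays in a narrow cone for long enough. Their Carleman weight is built from a lower bound for $|H|$ and the modulus of continuity of $H$, and they leave the optimal time undetermined. We ask what time these data can guarantee when the modulus is Lipschitz.

### Problem formulation

Suppose that $|H|\ge H_0>0$. Changing the unit of time, we may take $H_0=1$. Thus we assume

$$|H(t)|\ge1,\qquad |H'(t)|\le L,\qquad t\in[0,T].\tag{3}$$

**Definition 1.1.** The *observability time* $\mathcal T(\Omega,L)\in(0,\infty]$ is the infimum of the $T$ such that every $H$ satisfying (3) satisfies (2), with a constant that may depend on $H$. An *$L$-curve* is a $C^{1,1}$ curve $x$ with $|x'|=1$ and $|x''|\le L$ almost everywhere.

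The next lemma is a standard consequence of the method of characteristics. It is proved in the Appendix.

**Lemma 1.2.** *The time $\mathcal T(\Omega,L)$ is the supremum of the lengths of the $L$-curves in $\Omega$. If $T<\mathcal T(\Omega,L)$, there are a smooth $H$ satisfying (3) and a smooth solution $u\not\equiv0$ of (1) vanishing on $\partial\Omega\times(0,T)$.*

The result of [2] bounds $\mathcal T(\Omega,L)$ when $L\operatorname{diam}\Omega$ is small. A classical chord inequality gives the exact threshold.

**Example 1.3.** If $L\operatorname{diam}\Omega\le2$, Lemma 2.1 below yields

$$\mathcal T(\Omega,L)\le\frac2L\arcsin\frac{L\operatorname{diam}\Omega}{2}\le\frac\pi L .$$

Circular arcs show that the first inequality is an equality for balls. A ball of radius larger than $1/L$ contains a circle of radius $1/L$, so its observability time is infinite, as in Example 1 of [2].

### Main results

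We describe what happens just beyond this threshold. Let $B_r$ be the open ball of radius $r$ centred at the origin. We call $\Omega$ *$\varepsilon$-round* if it is convex, has smooth boundary, and

$$B_{1-\varepsilon}\subset\Omega\subset B_{1+\varepsilon}.$$

**Theorem 1.4.** *Let $d\ge2$. There are $C,\varepsilon_0>0$, depending only on $d$, with the following property. If $0<\varepsilon<\varepsilon_0$, $0<\gamma\le1$, $\Omega$ is $\varepsilon$-round and $\mathcal T(\Omega,1+\gamma\varepsilon)<\infty$, then*

$$\mathcal T(\Omega,1)\le C\gamma^{2-2d}\,\varepsilon^{2-d}.$$

In the plane this bound does not depend on $\varepsilon$. Our main result is that the power of $\varepsilon$ is attained in every higher dimension.

**Theorem 1.5.** *Let $d\ge3$. There are $c,\gamma_0,\varepsilon_0>0$, depending only on $d$, such that for every $0<\varepsilon<\varepsilon_0$ there is an $\varepsilon$-round domain $\Omega$ with*

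$$\mathcal T(\Omega,1+\gamma_0\varepsilon)<\infty\qquad\text{and}\qquad\mathcal T(\Omega,1)\ge c\,\varepsilon^{2-d}.$$

Some comments are in order.

1. By Lemma 1.2, the lower bound comes from solutions that are invisible on the boundary. Hence no choice of Carleman weight, and no other method, can avoid it.

2. Let $d\ge3$. Once the diameter may exceed $2/L$, the observability time has no bound in terms of the diameter and $L$, even among smooth convex domains for which it is finite.

3. The exponent counts great circles. They form a manifold of dimension $2(d-2)$, and an $\varepsilon$-round domain distinguishes them at resolution $\sqrt\varepsilon$. We construct a characteristic that follows a fixed proportion of them and can never close up.

4. Sharpness concerns the power of $\varepsilon$ for fixed $\gamma\le\gamma_0$. We do not determine the optimal dependence on $\gamma$, or the optimal rate for convex domains far from a ball. The domain in Theorem 1.5 depends on $\varepsilon$.

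### Main references and outline of the paper

Floridia and Takase extended [2] to velocities that vanish at the initial time [6]. Related Carleman estimates are applied to inverse problems in [3, 7]. These works give sufficient observation times, but do not address the optimal time over the class (3).

On the geometric side, Lemma 2.1 goes back to Schwarz (see [5]), and Dekster [4] estimated lengths of curves of bounded curvature in manifolds with boundary. In the plane, confinement of such curves is governed by the Pestov–Ionin theorem [8]; see [1] for convex polygons. We know of no earlier determination of the rate in Theorems 1.4 and 1.5 for $d\ge3$. Our proofs borrow three classical ideas: recurrence by the pigeonhole principle, the cycle of diameters of a regular polygon with an odd number of vertices, and the vernier scale.

Section 2 proves Theorem 1.4, and Section 3 proves Theorem 1.5. The Appendix contains the proof of Lemma 1.2.

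## 2 Proof of the upper bound

The constants $c$, $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $d$.

### 2.1 Some preliminary lemmas

**Lemma 2.1.** *If $x$ is an $L$-curve and $|t-s|\le\pi/L$, then $|x(t)-x(s)|\ge\frac2L\sin\frac{L|t-s|}2$.*

*Proof.* Let $m=(s+t)/2$. The angle between $x'(r)$ and $x'(m)$ is at most $L|r-m|$. Integrate the inequality $x'(r)\cdot x'(m)\ge\cos L(r-m)$ between $s$ and $t$. ∎

For a $C^{1,1}$ curve of unit speed, we set

$$F:=x''+x,\qquad w:=|x|^2-1.$$

Since $w''=2+2x\cdot x''$, we have

$$w''+w=|F|^2+1-|x''|^2.\tag{4}$$

We shall also use the identity

$$g(t)+g(t+\pi)=\int_0^\pi(g''+g)(t+s)\sin s\,ds,\qquad g\in C^{1,1}.\tag{5}$$

**Lemma 2.2.** *Suppose that $|x|^2\le1+\beta$ and $|x''|^2\le1+\beta$. At every time $t$ at distance at least $\pi$ from the ends of the parameter interval,*

$$|w(t)|\le3\beta,\qquad|w'(t)|\le5\beta,\qquad\int_{t-1}^{t+1}|F|^2\le8\beta.$$

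*Proof.* By (4) and (5),

$$w(t)+w(t+\pi)\ge\int_0^\pi|F(t+s)|^2\sin s\,ds-2\beta .$$

As $w\le\beta$, this gives the first estimate. Applied at $t-\pi/2$, it gives the third. Moreover, $w''\ge-2\beta$ by (4). Thus $\beta\ge w(t\pm1)\ge w(t)\pm w'(t)-\beta$, which gives the second. ∎

### 2.2 Derivation of the upper bound

*Proof (of Theorem 1.4).* Let $\mu=c_0\gamma$, where $c_0$ is a small constant. Let $x:[0,\ell]\to\Omega$ be a $1$-curve with $\ell\ge C\mu^{2-2d}\varepsilon^{2-d}$, where $C$ is large. We shall find a closed $(1+\gamma\varepsilon)$-curve in $\Omega$, contradicting the hypothesis.

**Step 1: a close return.** For $t\in[\pi,\ell-\pi]$, write $x=\alpha_1u+\alpha_2v$, where $v=x'$, the pair $(u,v)$ is orthonormal, and $\alpha_1>0$. By Lemma 2.2, $(\alpha_1,\alpha_2)=(1,0)+O(\varepsilon)$.

Orthonormal pairs form a compact manifold of dimension $2d-3$. Divide it into cells of diameter at most $\mu\sqrt\varepsilon$, and divide the range of $(\alpha_1,\alpha_2)$ into cells of diameter at most $\mu\varepsilon$. This can be done with $O\big(\mu^{-2}(\mu\sqrt\varepsilon)^{3-2d}\big)$ product cells.

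By Lemma 2.1, two times in the same product cell differ either by $O(\mu\sqrt\varepsilon)$ or by more than $\pi$. Our choice of $\ell$ therefore gives times $t_2>t_1+\pi$ in one cell. There is a skew-symmetric matrix $A$, with $|A|=O(\mu\sqrt\varepsilon)$, such that $e^A$ maps $(u,v)(t_2)$ to $(u,v)(t_1)$.

**Step 2: a slow rotation.** Let $I=[t_2-1,t_2]$. Choose a smooth $\lambda$, with derivatives $O(1)$, that vanishes before $I$ and equals $1$ near $t_2$. Set $X(t)=e^{\lambda(t)A}x(t)$ on $[t_1,t_2]$. Then

$$(X,X')(t_2)=(X,X')(t_1)+O(\mu\varepsilon).$$

We have $|X'|^2\ge1+2\lambda'\,v\cdot Ax$ and $|X''|=|x''+V|$, where

$$V=2\lambda'Av+\lambda''Ax+\lambda'^2A^2x.$$

Using $x''=-x+F$ and the skew-symmetry of $A$, we obtain

$$|X''|\le1+x''\cdot V+\tfrac12|V|^2\le|X'|^2+C\big(|A||F|+|A|^2\big).$$

By Lemma 2.2, we can therefore write $X''=X_1+X_2$, where $|X_1|\le|X'|^2$ and $X_2$ is bounded, is supported in $I$, and has $\|X_2\|_{L^1}=O(\mu\varepsilon)$.

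Let $W$ be the $C^{1,1}$ function that vanishes before $I$ and satisfies $W''=p-X_2$ on $I$. Here the affine function $p$ is chosen so that $Z=X+W$ has the same position and velocity at $t_1$ and $t_2$. Then $p$, $W$ and $W'$ are $O(\mu\varepsilon)$ on $I$, so

$$|Z''|\le(1+C\mu\varepsilon)|Z'|^2.$$

Hence $Z$ is a closed curve of curvature at most $1+C\mu\varepsilon$.

**Step 3: the position of the curve.** Let $h_\Omega\ge1-\varepsilon$ be the support function of $\Omega$, and let $|n|=1$. If $X\cdot n>1-\varepsilon$, then $|X-n|^2\le5\varepsilon$. Since $|X|=|x|$, in this case

$$(X-x)\cdot n=(X-x)\cdot(n-X)+\tfrac12|X-x|^2=O(\mu\varepsilon).$$

Thus $Z\cdot n\le h_\Omega(n)+C\mu\varepsilon$ in all cases, and $Z$ lies in $(1+C'\mu\varepsilon)\Omega$. Shrinking $Z$ by this factor and taking $c_0$ small, we obtain the required curve. ∎

## 3 Proof of the lower bound

Throughout this section, $\tau>0$ is small in terms of $d$, the integer $N$ is odd, and

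$$\delta:=\frac\pi{2N}\le\tau^2.$$

Implied constants are independent of $\tau$ and $N$.

We shall build a long chain of approximate half circles and take its convex hull with a ball. The shape of this body at the equator forces any curve that stays inside forever to shift its longitude at each half turn. Its shape at a second latitude converts these shifts into a steady change of inclination, which cannot continue forever.

### 3.1 Some preliminary lemmas

Let $k=d-3$, and write $x=(z,y,x_d)\in\mathbb C\times\mathbb R^k\times\mathbb R$. When $d=3$, the variable $y$ is absent. For $z\ne0$, set

$$\phi=\arg z,\qquad Y=y/|z|,\qquad\sigma=x_d/|z|.$$

We call $\phi$ the *longitude* and $\{x_d=0\}$ the *equator*. The *screen* is the cone $\{\sigma=b\}$, where $b=\sqrt5/2$. Put

$$E(\xi)=(e^{i\xi},0,0),\qquad E'(\xi)=(ie^{i\xi},0,0),\qquad e_d=(0,0,1).$$

For $\xi\in\mathbb R$ and $\zeta=(\eta,y^+,y^-)=O(\tau)$, let $\Pi(\xi,\zeta)$ be the oriented plane with basis

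$$a^+=(e^{i(\xi+\eta)},y^+,b),\qquad a^-=(-e^{i(\xi-\eta)},-y^-,b).$$

The vectors $a^\pm$ span the two rays in which the plane meets the screen. Hence $(\xi\bmod2\pi,\zeta)$ are smooth coordinates on the oriented planes near the vertical planes $\Pi(\xi,0)$. The great circle of $\Pi(\xi,\zeta)$ crosses the equator upwards in the direction $a^+-a^-$, whose longitude is $\xi$.

On $\Pi(\xi,\zeta)$ we have

$$\operatorname{Im}(ze^{-i\xi})=b^{-1}x_d\sin\eta,\tag{6}$$

because this holds for $a^\pm$. Thus $\sin(\phi-\xi)=b^{-1}\sigma\sin\eta$. In the zone $|\sigma|\le2$, it follows that

$$\frac{d\phi}{d\sigma}=\pm\frac\eta b\,(1+O(\tau)),\qquad\frac{dY}{d\sigma}=O(\tau),\tag{7}$$

with the sign $+$ on the ascending branch of the great circle and $-$ on the descending branch.

The *plane of a curve* at time $t$ is the oriented plane with basis $x(t),x'(t)$. Since $\phi$, $Y$ and $\sigma$ are homogeneous of degree zero, (7) holds along a curve, with the coordinates of its current plane.

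**Lemma 3.1.** *Let $x$ be a unit-speed $C^{1,1}$ curve on $[0,\ell]$, where $\ell=\pi+O(\delta)$, with initial plane $\Pi(\xi_0,\zeta_0)$. Assume that $x(0)=E(\xi_0)+O(\tau)$, that $x'(0)=e_d+O(\tau)$, and that*

$$\int_0^\ell|F+\Delta\delta E'(\xi_0)|\,dt=O(\omega\delta)$$

*for some $\Delta=\pm1$ and $\tau\le\omega\le1$. Then $\zeta(t)=\zeta_0+O(\delta)$ and $\zeta(\ell)=\zeta_0+O(\omega\delta)$. Moreover, $x$ crosses the screen exactly twice, at the points*

$$\begin{aligned}(\phi,Y)&=\big(\xi_0+\eta_0-\tfrac12\Delta\delta,\ y_0^+\big)+O(\omega\delta)&&\text{(upwards)},\\(\phi,Y)&=\big(\pi+\xi_0-\eta_0+\tfrac52\Delta\delta,\ -y_0^-\big)+O(\omega\delta)&&\text{(downwards)}.\end{aligned}\tag{8}$$

*Proof.* Write $E,E'$ for $E(\xi_0),E'(\xi_0)$. Since $\|F\|_{L^1}=O(\delta)$, we have $x=E\cos t+e_d\sin t+O(\tau)$ in $C^1$. Integrating $(x\wedge x')'=x\wedge F$ gives

$$(x\wedge x')(t)-(x\wedge x')(0)=\Delta\delta\big[(1-\cos t)\,E'\wedge e_d-\sin t\;E\wedge E'\big]+O(\omega\delta).$$

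At $(\xi_0,0)$, the bivector $a^+\wedge a^-/(2b)$ equals $E\wedge e_d$. Its derivatives in $\xi$ and $\eta$ are $E'\wedge e_d$ and $b^{-1}E\wedge E'$. The coordinates are smooth functions of the bivector, and their differentials at $(x\wedge x')(0)$ and at $E\wedge e_d$ differ by $O(\tau)$. Hence, up to errors $O(\omega\delta)$,

$$\xi(t)=\xi_0+\Delta\delta(1-\cos t),\qquad\eta(t)=\eta_0-b\Delta\delta\sin t,\qquad y^\pm(t)=y_0^\pm.$$

This proves the assertions about $\zeta$.

The crossings occur at times $t_*+O(\tau)$ and $\pi-t_*+O(\tau)$, where $\tan t_*=b$. At these times, $x$ is a positive multiple of the current $a^+$ and $a^-$, respectively. Since $\cos t_*+b\sin t_*=3/2$, we obtain (8). ∎

The next lemma provides a counter that advances by one unit every $m$ cycles and is idle during half of each cycle. Set $J=5^k+1$.

**Lemma 3.2.** *Let $M\ge2$ and $1\le m\le M^k$ be integers. There is a map $(f,g):\mathbb R\to\mathbb R\times[0,M]^k$, with Lipschitz constant $O(1)$, such that:*

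*(i) $f(\theta+m)=f(\theta)+1$, $g(\theta+m)=g(\theta)$, and $|f(\theta)-\theta/m|\le1$;*

*(ii) $f(\theta)\in\mathbb Z$ whenever $\theta\in[\frac12,1]+\mathbb Z$;*

*(iii) for each $\theta$, the points $(f,g)(\theta+j)$, $0\le j<m$, are at mutual distances at least $c$ in $(\mathbb R/\frac12\mathbb Z)\times\mathbb R^k$;*

*(iv) for each $\theta$, the numbers $f(\theta+j)$, $j\in\mathbb Z$, take at most $J$ values modulo $1$.*

*Proof.* Enumerate $\{1,\dots,M\}^k$ so that consecutive points are at distance $1$, and keep the first $m$ points. List those of odd rank in increasing order, followed by those of even rank in decreasing order. This gives distinct points $q_0,\dots,q_{m-1}$ with $|q_{j+1}-q_j|\le2$, where $q_m=q_0$.

Label the residue classes of $\mathbb Z^k$ modulo $5$ by the distinct multiples of $5^{-k}/4$ in $[0,1/4)$. Let $\chi_j$ be the label of $q_j$. Set $\kappa_j=0$ for $j<m-1$ and $\kappa_{m-1}=1$.

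On $[j,j+1]$, let $(f,g)$ interpolate linearly between the values

$$(0,q_j),\quad(\chi_j,q_j),\quad(\chi_j,q_{j+1}),\quad(\kappa_j,q_{j+1}),\quad(\kappa_j,q_{j+1})$$

at the times $j$, $j+\frac16$, $j+\frac13$, $j+\frac12$, $j+1$. Extend the map by the periodicity relations in (i). Properties (i), (ii) and (iv) are immediate.

If the fractional part of $\theta$ lies outside $[\frac16,\frac13]$, the values of $g$ in (iii) are distinct lattice points. Inside this interval, points with different labels are separated by $f$. Two points with the same label start at distance at least $5$, and each moves by at most $2$. This proves (iii). ∎

### 3.2 Construction of the domain

**Two counters.** Let $M=\lceil\tau N\rceil$.

- If $d\ge4$, let $m^+=M^k-1$ and $m^-=M^k$. Let $(f^\pm,g^\pm)$ be the corresponding counters, with the argument of $(f^-,g^-)$ shifted by $\frac12$.
- If $d=3$, let $m^\pm=1$, let $f^+$ be the counter of Lemma 3.2, and let $f^-=0$.

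In both cases, $f:=f^+-f^-$ satisfies

$$\Big|f(\theta)-\frac\theta{m^+m^-}\Big|\le3.\tag{9}$$

At each $\theta$, at least one counter is *idle*, meaning that its component $f^\pm$ maps $\theta+\mathbb Z$ into $\mathbb Z$. In particular, $f$ has property (iv).

For $0\le j^\pm<m^\pm$ and $\mu\in\frac12\mathbb Z$, define

$$S(\theta;j^+,j^-,\mu)=\big(f^+(\theta+j^+)-f^-(\theta+j^-)+\mu,\ g^+(\theta+j^+),\ g^-(\theta+j^-)\big).$$

*For fixed $\theta$, distinct triples $(j^+,j^-,\mu)$ give points at distance at least $c$.* Indeed, by (iii), different indices of the idle counter are separated by its component $g$. Different indices of the other counter are separated by (iii), because the idle counter and $\mu$ contribute only elements of $\frac12\mathbb Z$ to the first coordinate. If only $\mu$ differs, the distance is at least $\frac12$.

**The long curve.** For $0\le l\le l_*:=NMm^+m^-$, set

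$$\bar\xi_l=2\delta l,\qquad\bar\zeta_l=(\bar\eta_l,\bar y_l^+,\bar y_l^-)=2\delta\,S\big(\tfrac l{2N};0,0,M\big).$$

By (9) and Lemma 3.2,

$$\bar\eta_l\asymp\tau,\qquad\bar\zeta_l=O(\tau),\qquad\bar\zeta_{l+1}-\bar\zeta_l=O(\delta^2).$$

Let $(u_l,v_l)$ be the positive orthonormal basis of $\Pi(\bar\xi_l,\bar\zeta_l)$ with $u_l$ in the direction $a^+-a^-$. Writing $E_l'=E'(\bar\xi_l)$, we have

$$u_{l+1}-u_l=2\delta E_l'+O(\tau\delta),\qquad v_{l+1}-v_l=O(\tau\delta).$$

Consequently, there is a cubic polynomial $p_l$, of size $O(\tau\delta)$ in $C^2[0,\pi]$, such that

$$X(t)=u_l\cos t+v_l\sin t-\delta(1-\cos t)E_l'+p_l(t)$$

has position and velocity $(u_l,v_l)$ at $0$ and $-(u_{l+1},v_{l+1})$ at $\pi$.

The radial projection of $X$ to the unit sphere has geodesic curvature vector

$$\mathbf k=|X|^3|X\wedge X'|^{-2}(X''+X)^\perp=-\delta E_l'+O(\tau\delta).$$

Here $\perp$ denotes the component orthogonal to $X$ and $X'$. Fix a constant $C_0$ such that

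$$R^2:=1+(1+C_0\tau)\delta^2\ge1+|\mathbf k|^2$$

on all these arcs.

Let $\Gamma_l$ be the radial projection of $X$ to $\partial B_R$, parametrized by arc length. Its acceleration is $-x/R^2+\mathbf k/R$. Hence it is a $1$-curve, and its $F$ equals $-\delta E_l'+O(\tau\delta)$. Lemma 3.1 applies to it with $\Delta=1$ and $\omega=\tau$. Apart from its endpoints, $\Gamma_l$ lies in $\{x_d>0\}$.

The arcs $(-1)^l\Gamma_l$, $0\le l<l_*$, join to form a $1$-curve $\Gamma$ with

$$\operatorname{length}\Gamma\ge3NMm^+m^-.\tag{10}$$

Since $N$ is odd, $\Gamma$ meets the equator at the longitudes $2\delta l+\pi l=2\delta l(1+N)\in4\delta\mathbb Z$. Its planes satisfy $\eta\asymp\tau$ and $\zeta=O(\tau)$. By (6) and (7), on $\Gamma$ we have

$$|z|\ge c\tau,\qquad|y|=O(\tau),\qquad\operatorname{dist}(\phi,4\delta\mathbb Z)\le C\tau|x_d|\ \text{ if }|x_d|\le\tfrac12.\tag{11}$$

**The convex body.** Define

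$$K=\operatorname{conv}\big(\Gamma\cup\overline{B_{R-2\delta^2}}\big),\qquad D(x)=R^2-|x|^2.$$

**Lemma 3.3.** *Let $x\in K$.*

*(a) We have $D(x)\ge\min\{\operatorname{dist}(x,\Gamma)^2,\,3\delta^2\}$.*

*(b) Suppose that $x_d=0$, $y=O(\tau)$ and $|x|=1+O(\delta^2)$. If $\operatorname{dist}(\phi,4\delta\mathbb Z)=s\delta$, then*

$$D(x)\ge\big(s(4-s)-O(\tau)\big)\delta^2.$$

*Proof.* Write $x$ as a convex combination $\sum\lambda_jx^{(j)}$ of points of $\Gamma$ and of the closed ball. Then

$$D(x)=\sum\lambda_j\big(D(x^{(j)})+|x^{(j)}-x|^2\big).$$

Since $D\ge3\delta^2$ on the ball, (a) follows.

For (b), rotate the $z$-component of $x/|x|$ to a nearest longitude in $2\delta+4\delta\mathbb Z$. Call the resulting unit vector $n$. Then $|n-x/|x||\le(2-s)\delta$.

By (11), $\operatorname{dist}(Rn,\Gamma)\ge(2-O(\tau))\delta$. Thus every $q\in\Gamma$ satisfies

$$q\cdot n=R-\frac{|q-Rn|^2}{2R}\le R-(2-O(\tau))\delta^2.$$

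The last bound also holds on the ball, and hence on $K$. Therefore

$$|x|\big(1-\tfrac12(2-s)^2\delta^2\big)\le R-(2-O(\tau))\delta^2.$$

Rearranging and multiplying by $R+|x|=2+O(\delta^2)$ gives (b). ∎

### 3.3 The proof

**Proposition 3.4.** *If $\tau$ is sufficiently small, there is no unit-speed $C^{1,1}$ curve $x:\mathbb R\to K$ with $|x''|^2\le1+\tau\delta^2$.*

*Proof.* Suppose that such a curve exists, and write $D(t)=D(x(t))\ge0$. By (4) and (5),

$$D(t)+D(t+\pi)+\int_0^\pi|F(t+s)|^2\sin s\,ds\le(2+O(\tau))\delta^2.\tag{12}$$

Lemma 3.3(a) gives

$$\operatorname{dist}(x(t),\Gamma)\le\tfrac32\delta,\qquad t\in\mathbb R.\tag{13}$$

By Lemma 2.2, $D'=O(\delta^2)$, and $\|F\|_{L^2}=O(\delta)$ on intervals of length $O(1)$. Consequently,

$$x(t+s)=x(t)\cos s+x'(t)\sin s+O(\delta)\quad\text{in }C^1,\qquad|s|\le2\pi.\tag{14}$$

**Step 1: the planes of $x$ are nearly vertical.** By (11), (13) and (14), both $y$ and $y'$ are $O(\tau)$. By (14), every interval of length $\pi$ contains a time $t_0$ with $x_d(t_0)=O(\delta)$.

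Consider the interval $|t-t_0|\le c_1\delta/\tau$. If the constant $c_1$ is small, (11) and (13) keep the longitude within $1.8\,\delta$ of $4\delta\mathbb Z$ on this interval. By continuity, the longitude varies there by less than $4\delta$. Thus $\phi'=O(\tau)$ at some point of the interval. At that point we also have $x_d=O(\tau)$ and $x\cdot x'=O(\delta^2)$, so $x'=\pm e_d+O(\tau)$.

It follows from (14) that the plane of $x$ has coordinates $\zeta=O(\tau)$ at all times. The curve crosses the equator at times $t_n$, $n\in\mathbb Z$, with $t_{n+1}-t_n=\pi+O(\delta)$.

If $\eta$ vanished at some time, the corresponding plane would contain the vector $a^++a^-$, which has $z=0$. By (14), the curve would then reach a point with $z=O(\delta)$. This contradicts (11) and (13). Reversing time changes the sign of $\eta$, so we may assume that $\eta>0$ throughout.

Number the crossings so that they are upward for even $n$. Set

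$$x_n(t)=(-1)^nx(t_n+t),\qquad F_n=x_n''+x_n.$$

Let $(\xi_n,\zeta_n)$ be the coordinates of the plane at $t_n$, with $\xi$ lifted continuously to $\mathbb R$. Then $x_n(0)$ has longitude $\xi_n$, and $\xi_{n+1}-\xi_n=O(\delta)$.

**Step 2: each half turn shifts the longitude by approximately $\pm2\delta$.** Define

$$\lambda_n=\frac{\xi_{n+1}-\xi_n}\delta,\qquad s_n=\frac1\delta\operatorname{dist}\big(\xi_n,\,2\delta(n+2\mathbb Z)\big)\in[0,2].$$

The lattices for consecutive indices are at distance $2\delta$, so

$$|\lambda_n|\ge2-s_n-s_{n+1}.\tag{15}$$

The longitude of $x(t_n)$ is $\xi_n+n\pi$, and $N$ is odd. Hence Lemma 3.3(b) gives

$$D(t_n)\ge\big(s_n(4-s_n)-O(\tau)\big)\delta^2.$$

By (12), this forces $s_n\le1$. Thus $D(t_n)\ge(3s_n-O(\tau))\delta^2$. Also, $D(t_n+\pi)=D(t_{n+1})+O(\delta^3)$.

Next, $x_n(\pi)=-x_{n+1}(0)+O(\delta)e_d+O(\tau\delta)$. Applying (5) to $x_n\cdot E'(\xi_n)$, we find

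$$\int_0^\pi F_n\cdot E'(\xi_n)\sin s\,ds=-\lambda_n\delta+O(\tau\delta).$$

With $G_n=F_n+\frac12\lambda_n\delta E'(\xi_n)$, it follows that

$$\int_0^\pi|F_n|^2\sin s\,ds=\int_0^\pi|G_n|^2\sin s\,ds+\tfrac12\lambda_n^2\delta^2+O(\tau\delta^2).$$

By (15),

$$\tfrac12\lambda_n^2\ge2-2s_n-2s_{n+1}+\tfrac12(|\lambda_n|-2)^2.$$

Substituting these estimates into (12) at $t=t_n$ yields

$$s_n+s_{n+1}+\tfrac12(|\lambda_n|-2)^2+\delta^{-2}\int_0^\pi|G_n|^2\sin s\,ds=O(\tau).$$

Therefore there are integers $p_n$ such that

$$\xi_n=2\delta p_n+O(\tau\delta),\qquad\Delta_n:=p_{n+1}-p_n=\pm1.\tag{16}$$

In particular, $\lambda_n=2\Delta_n+O(\tau)$.

Apply the Cauchy–Schwarz inequality, using the weighted estimate for $G_n$ on $[\sqrt\tau,\pi-\sqrt\tau]$ and the bound $\|F_n\|_{L^2}=O(\delta)$ on the remaining intervals. We get

$$\int_0^{t_{n+1}-t_n}|F_n+\Delta_n\delta E'(\xi_n)|\,ds=O(\tau^{1/4}\delta).\tag{17}$$

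It follows that, for every $t$,

$$\int_0^\pi|F(t+s)|^2\sin s\,ds\ge\frac12\Big(\int_0^\pi|F(t+s)|\sin s\,ds\Big)^2\ge\big(2-O(\tau^{1/4})\big)\delta^2.$$

Set $\omega=\tau^{1/8}$. Now (12) and Lemma 3.3(a) improve (13) to

$$\operatorname{dist}(x(t),\Gamma)=O(\omega\delta).\tag{18}$$

By (17), Lemma 3.1 applies to each $x_n$. In particular,

$$\zeta_{n+1}-\zeta_n=O(\omega\delta).\tag{19}$$

**Step 3: crossings of the screen match those of $\Gamma$.** We claim that each crossing of the screen by $x_n$ lies within $O(\omega\delta)$ of a crossing *in the same direction* by some $\Gamma_l$.

Consider the upward crossing, and let $\phi_0$ be its longitude. For a large constant $\Lambda$, set

$$r_h=\Lambda^h\omega\delta/\tau,\qquad h=1,\dots,J+1.$$

The upper half of $\Gamma\cup(-\Gamma)$ is the union of the $\Gamma_l$. By (18), the ascending branch of $x_n$ at the level $\sigma=b+r_h$ is within $O(\omega\delta)$ of a branch of some $\Gamma_l$ at that level.

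Suppose that this branch is descending, and let $\psi_l$ be its longitude on the screen. By (7), the slope $d\phi/d\sigma$ lies in $[0,C\tau]$ for $x_n$, and in $[-C\tau,-c\tau]$ for this branch. Therefore, modulo $2\pi$,

$$\psi_l-\phi_0\in I_h:=\big[(c\Lambda^h-C)\omega\delta,\ (C\Lambda^h+C)\omega\delta\big].$$

Choose $\Lambda$ so that these intervals consist of positive numbers and have mutual distances at least $\omega\delta$. For small $\tau$, they all lie in $(0,\delta)$.

On the other hand, (8) gives

$$\psi_l=\pi+2\delta\big(l-M-f(\tfrac l{2N})\big)+\tfrac52\delta+O(\tau\delta).$$

Since $\bar\eta_l=O(\tau)$ and $\psi_l=\phi_0+O(\tau)$ modulo $2\pi$, the number $l/(2N)$ is determined modulo $1$ by $\phi_0$, up to $O(\tau)$. Recall that $f$ is Lipschitz and has property (iv). Hence, modulo $2\delta$, the number $\psi_l-\phi_0$ lies within $O(\tau\delta)$ of a set of at most $J$ points that is independent of $l$ and $h$.

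As $\tau/\omega$ is small, such numbers cannot occupy all $J+1$ intervals $I_h$. Thus, for some $h$, the nearby branch is ascending. Returning to the level $b$ changes $(\phi,Y)$ on both branches by $O(\tau r_h)=O(\omega\delta)$. This proves the claim for the upward crossing.

For the downward crossing, the slopes have the opposite signs, and the competing branches cross the screen at longitudes

$$2\delta\big(l+M+f(\tfrac l{2N})\big)-\tfrac12\delta+O(\tau\delta).$$

The same argument applies, with $\phi_0-\psi_l$ in place of $\psi_l-\phi_0$.

**Step 4: the counters force an unbounded drift.** Fix $n$, and set $\theta_n=p_n/(2N)$. Let $l^+$ and $l^-$ be the indices given by Step 3 for the upward and downward crossings. By (8) and (16), modulo $2\pi$ and up to errors $O(\omega\delta)$,

$$\begin{aligned}2\delta p_n+\eta_n-\tfrac12\Delta_n\delta&\equiv2\delta l^++\bar\eta_{l^+}-\tfrac12\delta,\\2\delta p_n-\eta_n+\tfrac52\Delta_n\delta&\equiv2\delta l^--\bar\eta_{l^-}+\tfrac52\delta.\end{aligned}$$

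Moreover, $y_n^\pm=\bar y^\pm_{l^\pm}+O(\omega\delta)$.

Since $\eta_n$ and $\bar\eta_{l^\pm}$ are $O(\tau)$, there are integers $j^\pm$ with $l^\pm/(2N)=\theta_n+j^\pm+O(\tau)$. Divide the preceding relations by $2\delta$, and note that $\frac54(1-\Delta_n)\equiv\frac14(1-\Delta_n)$ modulo $1$. For both signs, up to errors $O(\omega)$, we obtain

$$\frac{\eta_n}{2\delta}+\frac{1-\Delta_n}4\equiv f(\theta_n+j^\pm)\pmod1,\qquad\frac{y_n^\pm}{2\delta}=g^\pm(\theta_n+j^\pm).$$

One of the counters is idle at $\theta_n$. Use the congruence whose sign is that of the other counter. Its right-hand side is congruent to $f^+(\theta_n+j^+)-f^-(\theta_n+j^-)$. Reducing $j^\pm$ modulo $m^\pm$, we conclude that

$$\frac{\zeta_n}{2\delta}=S(\theta_n;j_n^+,j_n^-,\mu_n)+O(\omega),\tag{20}$$

where $0\le j_n^\pm<m^\pm$ and $\mu_n\in\frac12\mathbb Z$. Furthermore, $\mu_n\in\mathbb Z$ exactly when $\Delta_n=1$.

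By (19), the left-hand side of (20) changes by $O(\omega)$ from $n$ to $n+1$. The map $S$ has Lipschitz constant $O(1)$ in $\theta$, and $|\theta_{n+1}-\theta_n|=1/(2N)$. For small $\tau$, the separation property of $S$ therefore shows that $(j_n^+,j_n^-,\mu_n)$ is independent of $n$.

In particular, $\Delta_n$ is constant, so $|\theta_n|\to\infty$. By (9), (20) and Lemma 3.2(i), the sequence

$$\frac{\eta_n}{2\delta}-\frac{\theta_n}{m^+m^-}$$

is bounded. This contradicts $\eta_n=O(\tau)$. ∎

*Proof (of Theorem 1.5).* Fix $\tau$ as in Proposition 3.4. Given a small $\varepsilon$, let $N$ be the least odd integer with $2\delta^2\le\varepsilon$. Then $\delta^2\ge\varepsilon/4$ and $\delta\le\tau^2$.

Set $\varrho=1+\tau\delta^2/8$. Every convex body can be approximated in the Hausdorff distance by convex bodies with smooth boundary [9, §3.4]. Hence there is a smooth convex domain $\Omega$ with

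$$K\subset\Omega\subset\varrho K.$$

Since $R-2\delta^2\ge1-\varepsilon$ and $\varrho R<1+\varepsilon$, this domain is $\varepsilon$-round.

It contains $\Gamma$. By Lemma 1.2 and (10), with $c$ now depending on the fixed $\tau$,

$$\mathcal T(\Omega,1)\ge3NMm^+m^-\ge cN^{2(d-2)}\ge c'\varepsilon^{2-d}.$$

Finally, suppose that $\mathcal T(\Omega,\varrho)=\infty$. Then $K$ contains arbitrarily long $\varrho^2$-curves. By the Arzelà–Ascoli theorem, it contains one defined on all of $\mathbb R$. Since $\varrho^4\le1+\tau\delta^2$, this contradicts Proposition 3.4. As $\varrho\ge1+\tau\varepsilon/32$, the theorem holds with $\gamma_0=\tau/32$. ∎

## Appendix

*Proof (of Lemma 1.2).* For a given field $H$, set $\alpha(t)=\int_0^tH(s)\,ds$.

Suppose first that $x:[0,T]\to\Omega$ is an $L$-curve. Extend $x'$ by constants, and mollify it at scale $r$ to obtain $v_r$. Then $|v_r'|\le L$ and $|v_r|\ge\lambda:=1-Lr$. For small $r$, the smooth field

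$$H(t)=\frac{v_r(\lambda t)}{|v_r(\lambda t)|}$$

satisfies (3). It tends uniformly to $x'$ as $r\to0$, so $x(0)+\alpha(t)$ stays in $\Omega$ when $r$ is small.

Choose a nonzero smooth function $u_0$ supported sufficiently close to $x(0)$. Then $u(x,t)=u_0(x-\alpha(t))$ solves (1) and vanishes on the lateral boundary. Thus (2) fails.

Conversely, suppose that $T$ exceeds the supremum of the lengths of the $L$-curves in $\Omega$, and let $H$ satisfy (3). Every characteristic has length at least $T$ and curvature at most $|H'|/|H|^2\le L$. It therefore cannot remain in $\Omega$ throughout $[0,T]$.

Let $u\in C^1(\overline Q)$ and $(x,t)\in\Omega\times[0,T]$. Follow the characteristic through $(x,t)$, forwards or backwards, until it first meets the boundary at a point $(z,s)$. Then

$$|u(x,t)|^2\le2|u(z,s)|^2+2T\int|Pu|^2,$$

where the integral is taken in time along this segment.

The map $(z,s)\mapsto z-\alpha(s)+\alpha(t)$ on $\partial\Omega\times[0,T]$ has Jacobian $|H(s)\cdot\nu(z)|$, where $\nu$ is the outward unit normal. The area formula gives

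$$\|u(\cdot,t)\|^2_{L^2(\Omega)}\le2\max|H|\;\|u\|^2_{L^2(\partial\Omega\times(0,T))}+2T\|Pu\|^2_{L^2(Q)}.$$

By density and the trace theorem, this estimate extends to $H^1(Q)$, and (2) follows. ∎
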